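# Overcomplete order-3 tensor decomposition with arbitrary cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block term decomposition writes a tensor as a sum of terms of small multilinear rank. We give a polynomial-time algorithm that recovers such a decomposition of a third-order tensor over $\mathbb R^d$ when the terms are in random position and their sizes add up to at most $d^{3/2}/\operatorname{polylog}(d)$. The cores of the terms are worst-case. They are unknown, may all differ, may have size $d^{\Omega(1)}$, and only need well-conditioned flattenings.

To our knowledge, this range was previously reached only for rank-one terms, and other kinds of terms required total size $O(d)$. As one consequence, we reconstruct random homogeneous depth-three circuits of degree three with top fan-in $d^{3/2}/\operatorname{polylog}(d)$. We also prove a low-degree lower bound above total size $d^{3/2}$ for every choice of cores.

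## 1 Introduction

Many decomposition problems have the following form. We are given

$$T=\sum_{s=1}^k T_s,\qquad T_s=(A_{1,s}\otimes A_{2,s}\otimes A_{3,s})\,S_s\in(\mathbb R^d)^{\otimes3},\tag{1.1}$$

with *cores* $S_s\in\mathbb R^{r_{1,s}\times r_{2,s}\times r_{3,s}}$ and *factors* $A_{a,s}\in\mathbb R^{d\times r_{a,s}}$, and we want the terms $T_s$. This is De Lathauwer's block term decomposition [DL08]. Scalar cores give the usual rank decomposition. Other cores give sums of products of linear forms, sums of alternating products, sums of small tensor rings, or sums of arbitrary cubic functions of few directions. We write

$$r_s=\max_a r_{a,s},\qquad r=\max_s r_s,\qquad n=\sum_s r_s,$$

and call the problem overcomplete when $n>d$.

For random rank-one terms, $n$ can be much larger than $d$. Ge and Ma [GM15] reached $n=d^{3/2}/\operatorname{polylog}(d)$ in quasi-polynomial time, and Ma, Shi and Steurer [MSS16] in polynomial time, both by sum-of-squares. Spectral algorithms reached about $d^{4/3}$ [HSSS16] and then the full range, in the work of Ding, d'Orsi, Liu, Steurer and Tiegel [DdL+22] that is our starting point. Beyond $d^{3/2}$ there are low-degree lower bounds [Wei23] and subexponential-time algorithms [TD26].

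For other terms, the provable methods we know are algebraic. They treat terms of multilinear rank $(1,L,L)$ [DD20, JLV23], products of linear forms [KS19], or a single tensor ring [CLLZ22]. They apply to generic or smoothed factors, but for $d\times d\times d$ tensors they need $n=O(d)$. It is therefore natural to ask whether the exponent $3/2$ is special to rank-one terms.

We show that it does not depend on the cores, and that one algorithm attains it without knowing them. Throughout, the cores are fixed and the matrices $A_a=[A_{a,1}\cdots A_{a,k}]$ have i.i.d. $N(0,1)$ entries. They are either independent or all equal. The second option covers symmetric and alternating tensors.

A core is **$K$-conditioned** if, in each mode, the Gram matrix of its slices has all eigenvalues in $[1/K,1]$. It is **$\varepsilon$-indecomposable** if it has Frobenius distance more than $\varepsilon$ from every tensor $(g_1\otimes g_2\otimes g_3)(X\oplus Y)$, where $\|g_a\|,\|g_a^{-1}\|\le2$ and $X,Y$ have positive dimensions. These tensors form a closed set. So a core that is not a direct sum in any basis is $\varepsilon$-indecomposable for some $\varepsilon>0$.

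**Theorem 1.1 (Overcomplete decomposition with arbitrary cores).** *There are absolute constants $c,C>0$ and a randomized algorithm running in time $d^{O(1)}$ with the following guarantee. Let $\varepsilon\in(0,1/2)$, and let the cores in (1.1) be $K$-conditioned, with*

$$r\le d^{c},\qquad n\le \frac{d^{3/2}}{(K\log(d/\varepsilon))^{C}}.$$

*Given $T,K,\varepsilon$, the algorithm outputs tensors $\hat T_1,\dots,\hat T_{k'}$. With high probability, $[k']$ has a partition $J_1,\dots,J_k$ such that for every $s$:*

1. *$\|T_s-\sum_{j\in J_s}\hat T_j\|_F\le\varepsilon$;*
2. *the multilinear ranks of the $\hat T_j$, $j\in J_s$, add up to at most $(r_{1,s},r_{2,s},r_{3,s})$;*
3. *if $S_s$ is $\varepsilon$-indecomposable, then $|J_s|=1$.*

Thus every term is recovered, and a term is returned in several pieces only if it nearly splits. The algorithm is not told the number or shapes of the terms, and the cores need not be generic.

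**Corollary 1.2.** *Let $\ell_{s,i}$ be independent standard Gaussian linear forms in $d$ variables, and let $k\le d^{3/2}/(\log d)^{C+1}$. Given $\sum_{s\le k}\ell_{s,1}\ell_{s,2}\ell_{s,3}$, one can with high probability recover all $k$ products to error $d^{-100}$ in polynomial time. The same holds for sums of terms $\ell_{s,1}\wedge\ell_{s,2}\wedge\ell_{s,3}$ or $\ell_{s,1}^2\ell_{s,2}$.*

*Proof.* After scaling, the cores $xyz$, $x\wedge y\wedge z$ and $x^2y$ are $O(1)$-conditioned. A $3\times3\times3$ direct sum with full-rank flattenings has a $1\times1\times1$ summand, so some combination of its slices has rank one. This fails for the first two cores, whose slices are symmetric or skew-symmetric with zero diagonal. A $2\times2\times2$ direct sum has rank at most two, while $x^2y$ has rank three. Apply Theorem 1.1 with $\varepsilon=d^{-101}$. ∎

A decomposition lets us compute quantities such as $\sum_sT_s[1,1,1]\,T_s[2,2,2]$, an entry of $\sum_sT_s\otimes T_s$. Above $d^{3/2}$, low-degree polynomials cannot estimate any quantity of this kind, even when the cores are known.

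**Theorem 1.3 (Lower bound for all cores).** *Let $A_1,A_2,A_3$ be independent. Let the cores be $K$-conditioned, with $r\le\sqrt d$ and $n\ge(2DK)^{30}d^{3/2}$. Fix six distinct rows of the three matrices, and let $x=\sum_sx_s$, where $x_s$ is any six-linear form in the parts of these rows that belong to term $s$. Every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb E[xf(T)]\le d^{-1/4}\,(\mathbb Ex^2)^{1/2}\,(\mathbb Ef(T)^2)^{1/2}.$$

The constant $c$ in Theorem 1.1 is small, the running time exponent is large, and the input is noiseless. For rank-one terms, [DdL+22] is faster.

## 2 Preliminaries

**Organization.** Section 3 explains the ideas, and Section 4 states the algorithm. Sections 5–7 analyze its three steps, and Section 8 bounds the running time. Section 9 proves Theorem 1.3. The lemmas of this section are proved in Appendix A.

**Notation for tensors.** For a third-order tensor $X$, let $X_{(a)}$ be the flattening whose columns are indexed by mode $a$, and let $\|X\|_\flat=\max_a\|X_{(a)}\|$. Then

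$$\|(\alpha_1\otimes\alpha_2\otimes\alpha_3)X\|_\flat\le\|\alpha_1\|\|\alpha_2\|\|\alpha_3\|\|X\|_\flat .$$

Put $E_{a,s}=\mathbb R^{r_{a,s}}$, $E_a=\bigoplus_sE_{a,s}$ and $S=\bigoplus_sS_s$. Then $T=(A_1\otimes A_2\otimes A_3)S$, and $G_a=S_{(a)}^\top S_{(a)}$ satisfies $K^{-1}I\preceq G_a\preceq I$.

We call the summands indexed by $s$ *blocks*. A vector is *local* if it lies in one block. A matrix or tensor is *block diagonal* if each nonzero entry has all its indices in one block.

**Parameters and asymptotic bounds.** We take $d$ large and set

$$\Lambda=d^c,\quad C=\frac{18}{c},\quad b=K\log\frac d\varepsilon,\quad m=\Big\lfloor\frac d{b^2}\Big\rfloor,\quad \kappa=b^{C/2},\quad t=\Big\lceil\frac{8\log d}{\log\kappa}\Big\rceil,\quad \delta=d^{-1/4}.$$

For $c\le1/2$, the hypotheses of Theorem 1.1 and $n\ge1$ give $b\le d^{3/(2C)}$ and

$$r,\ b,\ K^t\le\Lambda,\qquad n\le(m/\kappa)^{3/2}.\tag{2.1}$$

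We write $x\lesssim y$ for $x\le\Lambda^{O(1)}y$, where the exponent does not depend on $c$. We write $O^*(y)$ for an object of norm $\lesssim y$. The norm is Euclidean for vectors, spectral for matrices and $\|\cdot\|_\flat$ for tensors. We choose $c$ last, so that all hidden factors are at most $d^{1/1000}$. A block diagonal tensor with entries $O^*(y)$ is itself $O^*(y)$.

High probability means $1-o(1)$. Overwhelming probability (w.ov.p.) means $1-d^{-\omega(1)}$. We take union bounds over polynomially many events of the second kind without comment.

**Sketches.** We select $\lfloor b^2\rfloor$ disjoint *batches* of $m$ indices from $[d]$, and use each batch in one mode only. Batch $I$ in mode $a$ defines the *sketch* $B=A_a[I]/\sqrt m$, formed from the rows in $I$, and the matrix $P=B^\top B$, whose mean is the identity. Different batches give independent sketches. The algorithm does not know the sketches, but $(B_1\otimes B_2\otimes B_3)S$ is a rescaled subtensor of $T$.

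**Tensor networks.** A network has a tensor at each vertex and contracts indices along edges. Uncontracted indices are *legs*; see [MW19]. We call a network *admissible* if each vertex carries a third-order tensor with $\|\cdot\|_\flat\le1$, and at least two edges or legs leave every nonempty set of vertices.

**Lemma 2.1.** *For a connected admissible network, every flattening with at least one row leg and one column leg has norm at most $1$. If all modes have dimension at most $\nu$, its Frobenius norm is at most $\sqrt\nu$.*

Consider an admissible network with $O(\log d)$ vertices, at most six legs, and modes of dimension at most $\nu\le d^2$. Give independent sketches to all edges, and to all or none of the legs. Fix a division of the legs into rows and columns. For a set $F$ of edges, let $\mathcal N_F$ be the matrix obtained by inserting $P_e-I$ on each $e\in F$ and applying the sketches on the legs.

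Cutting the edges of $F$ breaks the network into connected *pieces*. A *labeling* marks every leg, and both halves of every cut edge, as "row" or "column". An unsketched leg must be marked with its own side. A piece is *mixed* if it has both marks and *pure* otherwise. A *conflict* is a cut edge whose halves have different marks, or a leg whose mark differs from its side.

**Lemma 2.2.** *For $p=\log^2d$,*

$$(\mathbb E\|\mathcal N_F\|^p)^{1/p}\le O(\log d)^{2|F|+6}\max_{\text{labelings}}\ \nu^{\#\mathrm{pure}/2}\,m^{-(|F|+\#\mathrm{conflicts})/2}.$$

**Lemma 2.3.** *The following hold w.ov.p.*

1. *For fixed $x,y$, we have $\langle Bx,By\rangle=\langle x,y\rangle+O^*(d^{-1/2}\|x\|\|y\|)$. This also holds simultaneously for all local $x,y$.*
2. *For independent sketches and fixed tensors $X,Y$ with modes of dimension at most $nr$,*
$$X_{(3)}^\top(P_1\otimes P_2)Y_{(3)}=X_{(3)}^\top Y_{(3)}+O^*(\delta\|X\|_\flat\|Y\|_\flat).$$
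*In particular, $X(P_1x,P_2y,\cdot)=X(x,y,\cdot)+O^*(\delta\|X\|_\flat\|x\|\|y\|)$ for fixed $x,y$.*

## 3 Techniques

This section is informal and is not used in the proofs.

**Ladders.** We take from [DdL+22] the plan of lifting $T$ to a sixth-order tensor with a network. Their lifting starts from two copies of $T$ joined along one mode, a network already implicit in [GM15]. We call it a *rung*.

On the cores, a rung is a completely positive map that preserves the blocks and sends the identity to $G_a$. A *ladder* of many rungs therefore retains every direction of every block, losing a factor of at most $K$ per rung. Meanwhile, the pure noise term shrinks by about $n/d^{3/2}$ per rung. We put a different batch on every edge, much as [Wei23] forbids repeated edge labels. This makes the network unbiased.

**A cycle of ladders.** The lifting in [DdL+22] has error about $n/d^{3/2}$, which is only inverse polylogarithmic at the threshold. For a general core, the lifted signal can be as weak as $r^{-O(1)}$, so we need a polynomially small error. We obtain it by joining three ladders in a cycle along one of their sides. The error is then about $d^{-1/4}$ in all three rectangular flattenings.

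**Isolating blocks without a spectral gap.** The lifted tensor is a direct sum of tensors about which we know almost nothing. However, random contractions act independently on different blocks, and their eigenvalues are anti-concentrated by homogeneity. This is a simple form of Wegner's estimate [Weg81]. Fifty narrow spectral windows then isolate single blocks. Summing over all windows shows that no direction is lost.

**Finding the partition last.** A core may consist of parts coupled at many different scales, so at first we cannot tell which directions belong together. We only compute a basis of local vectors. We then alternate between correcting the factors and thresholding the core, in the spirit of [AGJ15] and of sparse coding [AGMM15]. Weak couplings become visible as the error decreases.

## 4 An algorithm for overcomplete block term decomposition

> **Algorithm 1.** *Input:* $T,K,\varepsilon$.
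>
> 1. **Lifting.** For each mode, evaluate the network of Section 5 on $T$.
> 2. **Localization.** For each mode $a$, apply spectral windows to obtain a matrix $Q_a$ (Section 6).
> 3. **Recovery.** From $Q_1,Q_2,Q_3$, compute factors $\hat A_a$ and a core $\hat S$ (Section 7).
> 4. View the support of $\hat S$ as a tripartite hypergraph. For each connected component, output $\hat A_1\otimes\hat A_2\otimes\hat A_3$ applied to that part of $\hat S$.

The three runs of Steps 1 and 2 use disjoint batches and independent randomness. We state their guarantees for mode 1. Let $W=\bigoplus_sE_{1,s}\otimes E_{1,s}$.

**Theorem 4.1 (Lifting).** *There is a block diagonal tensor $L\in W^{\otimes3}$, depending only on $S$ and $t$, such that $\|L\|_\flat\le1$ and*

$$\|L(u\otimes u,\cdot,\cdot)\|_F\gtrsim1\quad\text{for every local unit vector }u\in E_1.\tag{4.1}$$

*W.ov.p., Step 1 computes*

$$\hat L=(U_1\otimes U_2\otimes U_3)L+O^*(\delta)\in(\mathbb R^{m^2})^{\otimes3},$$

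*where each $U_i$ is the tensor product of two independent sketches, restricted to $W$.*

**Theorem 4.2 (Localization).** *With high probability, Step 2 computes a matrix $Q_1$ with $\dim E_1$ columns such that $Q_1e_u=B_1x_u+O^*(d^{-1/8})$ for all $u$. Here $(x_u)$ is an orthonormal basis of $E_1$ consisting of local vectors, and $B_1$ is the first sketch in $U_1$.*

**Theorem 4.3 (Recovery).** *Express $S$ and the $A_a$ in the three bases from Theorem 4.2. With high probability, Step 3 computes $\hat S$ and $\hat A_a=A_a(g_a+\Delta_a)$, where $\hat S$ and the $g_a$ are block diagonal and*

$$\|g_a-I\|\le d^{-1/20},\qquad\|\Delta_a\|\le\varepsilon d^{-4},\qquad\|S-(g_1\otimes g_2\otimes g_3)\hat S\|_\flat\le\varepsilon d^{-4}.$$

*Proof of Theorem 1.1.* Since $\hat S$ is block diagonal, each component in Step 4 lies in one block. Let $J_s$ collect the components in block $s$, and let $\hat S_s$ be that block of $\hat S$. We have

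$$\Big\|S_s-\Big(\bigotimes_a(g_a+\Delta_a)\Big)\hat S_s\Big\|_F\lesssim\varepsilon d^{-4},$$

and $\|A_a\|\le d$ w.ov.p. This gives item 1. Item 2 holds because the components use disjoint indices.

The flattenings of $\hat S$ have full column rank, so every index lies in a component. If $|J_s|>1$, then $\hat S_s$ is a nontrivial direct sum. The last bound of Theorem 4.3 then shows that $S_s$ is not $\varepsilon$-indecomposable. The running time is bounded in Section 8. ∎

## 5 Lifting via a cycle of ladders

Start with the prism graph, consisting of an inner cycle $x_0,\dots,x_{6t-1}$, an outer cycle $y_0,\dots,y_{6t-1}$, and *rungs* $x_jy_j$. Rungs have mode 3. On both cycles, the edge from position $j$ to $j+1$ has mode 2 for even $j$ and mode 1 for odd $j$.

Open the outer edges $y_{j-1}y_j$ for $j=0,2t,4t$, turning each into a *pair* of legs of mode 1. The outer cycle falls into three paths, called *rails*. For $t=2$ the network is as follows, with the dotted ends joined.

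```
 --y--y--y--y--   --y--y--y--y--   --y--y--y--y--
   |  |  |  |       |  |  |  |       |  |  |  |
 ..x--x--x--x-------x--x--x--x-------x--x--x--x..
```

Let $L$ be its value with $S$ at every vertex, treating each pair of legs as one mode. The network is connected, so a nonzero summand uses the same block at every vertex. Hence $L$ lies in $W^{\otimes3}$ and is block diagonal. The prism is 3-edge-connected, so the network is admissible and $\|L\|_\flat\le1$.

To compute $\hat L$, give every edge and leg its own batch. At each vertex, place the corresponding subtensor of $T$ divided by $m^{3/2}$. This is the network for $L$ with $P_e$ inserted on every edge and a sketch on every leg.

### 5.1 The lifted tensor retains every direction

We prove (4.1). Fix the block containing $u$, and work inside it. Let $Z_w$ be the slices of its core along mode 3, and set

$$\Gamma=\sum_wZ_w\otimes Z_w,\qquad\Phi=\Gamma\Gamma^\top.$$

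Lemma 2.1 gives $0\preceq\Phi\preceq I$. As a map on matrices,

$$\Phi(X)=\sum_{w,w'}Z_wZ_{w'}^\top XZ_{w'}Z_w^\top .$$

It preserves the semidefinite order, and $\Phi(I)\succeq K^{-2}I$.

Two consecutive rungs joined in mode 2 contribute one factor $\Phi$. Therefore

$$L(uu^\top,I,I)=\operatorname{Tr}\big[\Phi^{3t}(uu^\top\otimes I)\big]\ge\big\|(uu^\top\otimes I)\Phi^{2t}\big\|_F^2\ge\frac{\|uu^\top\Phi^{2t}(I)\|_F^2}{r}\ge\frac{K^{-8t}}r .$$

The first inequality uses $\Phi^{3t}\succeq\Phi^{4t}$. The second applies the operator to $I/\|I\|_F$. Since $\|I\|_F^2\le r$, (2.1) now gives (4.1).

### 5.2 Counting pieces

Take one pair of legs as rows and the other four legs as columns. For a piece $Z$, let $h(Z)$ be the number of halves of cut edges attached to it. Define

$$\Sigma=\sum_Z(3-h(Z)),\qquad\Pi=3\,\#\mathrm{mixed}+2\,\#\mathrm{conflicts}.$$

Since $\sum_Zh(Z)=2|F|$,

$$3\,\#\mathrm{pure}-2|F|-2\,\#\mathrm{conflicts}=\Sigma-\Pi.\tag{5.1}$$

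**Lemma 5.1.** *Every labeling has $\Sigma-\Pi\le6$. If $0<|F|<t$, then $\Sigma-\Pi\le-1$.*

*Proof.* By 3-edge-connectivity of the prism, $h(Z)$ plus the number of legs of $Z$ is at least three. So $\Sigma\le6$.

Now let $0<|F|<t$. Two rails join a row leg to a column leg. Each of them must have a conflict on one of its edges or legs, or meet a mixed piece. Hence $\Pi\ge3$, and equality requires a single piece that meets two rails. It suffices to show that $\Sigma\le3$, and that $\Sigma\le2$ if some piece meets two rails.

For each rail, choose an uncut rung attached to it, called its *anchor*. Let $j\in\{1,2,3\}$ be the number of pieces containing anchors. Let $q$ be the number of pieces that consist of a single endpoint of a rail. These have $h=2$.

Every other piece $Z$ without an anchor has $h(Z)\ge3$. To see this, consider two cases.

- If $Z$ has no inner vertex, it is a proper subpath of a rail. Its rungs and adjacent rail edges give at least three cut edges.
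- If $Z$ has an inner vertex, two edges of the inner cycle leave $Z$. A third lies on the path from that vertex through its rung and along the rail to the anchor.

Next, walk from each of the $q$ isolated endpoints along its rail to that rail's anchor. Each walk enters the anchor's piece through a cut edge. The walks are edge-disjoint, so they contribute $q$ distinct half-edges to the anchored pieces.

Suppose $j=1$. The anchored piece has at least one more half-edge. If $q=0$, this follows from $F\ne\emptyset$ and connectivity. If $q>0$, walk from an isolated endpoint through its rung and along the inner cycle to an anchor. Thus $\Sigma\le q+3-(q+1)=2$.

Suppose $j\ge2$. Each anchored piece also has two half-edges on the inner cycle. Thus $\Sigma\le q+3j-(q+2j)=j$.

It remains to improve this by one when $j=3$ and a piece $Z$ meets two rails. If $Z$ has no anchor, an edge leaves it on each of these rails, and two leave it on the inner cycle. So $h(Z)\ge4$. If $Z$ has an anchor, it meets a rail whose anchor lies in another piece. This gives $Z$ a half-edge that we have not counted. In both cases $\Sigma\le2$. ∎

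### 5.3 Putting things together

Expanding $P_e=I+(P_e-I)$ writes a flattening of $\hat L$ as $\sum_F\mathcal N_F$. The term $F=\emptyset$ is the flattening of $(U_1\otimes U_2\otimes U_3)L$.

Let $w=(m/\kappa)^{1/4}\ge1$. By (2.1) we may take $\nu=w^6$ in Lemma 2.2. Since $m^{-1/2}=\kappa^{-1/2}w^{-2}$, (5.1) gives

$$(\mathbb E\|\mathcal N_F\|^p)^{1/p}\le O(\log d)^{2|F|+6}\,\kappa^{-|F|/2}\,w^{\Sigma-\Pi}.$$

There are $O(\log d)^f$ edge sets of size $f$, and $O(\log^3d)\le\kappa^{1/4}/2$. By Lemma 5.1, the sum of these bounds over $F\neq\emptyset$ is at most

$$O(\log^6d)\big(\kappa^{-1/4}w^{-1}+\kappa^{-t/4}w^6\big)\le O(\log^6d)\big(m^{-1/4}+d^{-1/2}\big)\lesssim\delta .$$

Markov's inequality with $p=\log^2d$, applied to each of the three flattenings, proves Theorem 4.1. ∎

## 6 Recovering a basis of local vectors

We prove Theorem 4.2. Apply Lemma 2.3(2) to the inclusion of $W$ in $E_1\otimes E_1$, viewed as a tensor with $\|\cdot\|_\flat\le\sqrt r$. It shows that each $U_i$ is within $O^*(\delta)$ of an isometry $V_i$. Hence $\hat L=(V_1\otimes V_2\otimes V_3)L+O^*(\delta)$. We condition on the sketches for the rest of this section.

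### 6.1 Spectral windows

Let $q=\lceil d^{1/50}\rceil$. Draw independent standard Gaussian vectors $\gamma_{j,i}\in\mathbb R^{m^2}$, and compute

$$\hat M_j=\frac1q\sum_{i=1}^q\hat L(\cdot,\cdot,\gamma_{j,i})\,\hat L(\cdot,\cdot,\gamma_{j,i})^\top,\qquad j=1,\dots,50.$$

Define $M_j$ in the same way from $L$ and the standard Gaussian vectors $V_3^\top\gamma_{j,i}\in W$. The Gaussian series bound (A.1) gives $\hat M_j=V_1M_jV_1^\top+O^*(\delta)$ w.ov.p.

The matrices $M_j$ are block diagonal, and their blocks $M_{j,s}$ are independent. If $L_s$ is block $s$ of $L$, then $M_{j,s}=(L_s)_{(1)}^\top(I\otimes H)(L_s)_{(1)}$. Here $H$ is the empirical covariance of $q$ standard Gaussian vectors of dimension at most $r^2$. So w.ov.p.

$$M_j=G+O^*(d^{-1/100}),\qquad\text{where }G=L_{(1)}^\top L_{(1)}\preceq I.\tag{6.1}$$

Let $\varphi(x)=1-3x^2+2|x|^3$ on $[-1,1]$, and $\varphi=0$ elsewhere. Its integer translates are nonnegative and sum to one. Set $\rho=d^{-1/10}$ and $\Theta=\rho\mathbb Z\cap[d^{-1/100},2]$. For $\theta\in\Theta^{50}$, define

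$$F_\theta=\prod_{j=1}^{50}\varphi\Big(\frac{M_j-\theta_jI}{\rho}\Big).$$

The algorithm computes the corresponding product $\hat F_\theta$ from the $\hat M_j$.

The Fourier transform of $\varphi$ decays cubically, and $\|e^{i\tau X}-e^{i\tau Y}\|\le|\tau|\|X-Y\|$ for symmetric $X,Y$. Thus $\|\varphi(X)-\varphi(Y)\|=O(\|X-Y\|)$. Every window vanishes at zero, so

$$\hat F_\theta=V_1F_\theta V_1^\top+O^*(\delta/\rho)=U_1F_\theta U_1^\top+O^*(d^{-3/20}).\tag{6.2}$$

**Lemma 6.1.** *With high probability:*

1. *on each block, $\lesssim1$ of the $F_\theta$ are nonzero;*
2. *each $F_\theta$ is nonzero on at most one block;*
3. *for every local unit vector $u$, some $\theta$ has $\|F_\theta^\top(u\otimes u)\|\gtrsim1$.*

*Proof.* Call $\theta$ *active* on block $s$ if each $M_{j,s}$ has an eigenvalue within $\rho$ of $\theta_j$. Otherwise $F_\theta$ vanishes on that block. At most $(3r^2)^{50}$ tuples are active on a block, which proves item 1.

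Each ordered eigenvalue of $M_{j,s}$ is homogeneous of degree two in a standard Gaussian vector of dimension $\nu\le qr^2$. Given the direction of that vector, the eigenvalue is a fixed multiple of a $\chi^2_\nu$ variable. The density of $\log\chi^2_\nu$ is at most

$$\frac{(\nu/2)^{\nu/2}e^{-\nu/2}}{\Gamma(\nu/2)}=O(\sqrt\nu).$$

On the logarithmic scale, a window has length $O(\rho d^{1/100})$. So a fixed window contains an eigenvalue of $M_{j,s}$ with probability $\lesssim\sqrt q\,\rho\,d^{1/100}\lesssim d^{-2/25}$. A fixed tuple is therefore active on block $s$ with probability $\lesssim d^{-4}$.

By independence of the blocks and the bound on the number of active tuples, two given blocks share an active tuple with probability $\lesssim d^{-4}$. There are at most $d^3$ pairs of blocks, which proves item 2.

For item 3, let $\psi$ be the sum of all windows. It takes values in $[0,1]$ and equals one on $[2d^{-1/100},3/2]$. By (6.1), $\psi(M_j)G=G+O^*(d^{-1/100})$. Hence

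$$\Big(\sum_\theta F_\theta\Big)G=\psi(M_1)\cdots\psi(M_{50})\,G=G+O^*(d^{-1/100}).$$

For $y=u\otimes u$, (4.1) says that $y^\top Gy\gtrsim1$. Since $\|Gy\|\le1$, it follows that $\|\sum_\theta F_\theta^\top y\|\gtrsim1$. Item 1 finishes the proof. ∎

### 6.2 From windows to a spanning list

Write $U_1=B_1\otimes B_1'$ on $W$, and let $R=\lfloor\Lambda\rfloor\ge r$. For every $\theta$, the algorithm does the following.

1. Take the best rank-$R^2$ approximation of $\hat F_\theta$.
2. Reshape it to an $m\times m^3$ matrix $\hat Y_\theta$, with the first of its four indices as the row index.
3. For its top $R$ right singular vectors $w_i$, add $\hat Y_\theta w_i$ to a list, unless this vector has norm below $d^{-1/8}$.

By Lemma 6.1, $F_\theta$ has rank at most $r^2$. The truncation therefore turns (6.2) into a Frobenius bound, which reshaping preserves:

$$\|\hat Y_\theta-B_1Y_\theta\|_F\lesssim d^{-3/20}.$$

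Here $Y_\theta$ is the reshaping of $F_\theta$ with sketches applied to its last three indices. Its columns lie in one block, and $\|Y_\theta\|\lesssim1$. By Lemma 2.3(1), sketches are near-isometries on each block. So $\|Y_\theta^\top u\|\ge\frac12\|F_\theta^\top(u\otimes u)\|$ for unit vectors $u$ in that block.

Since $\operatorname{rank}Y_\theta\le R$, both $\hat Y_\theta$ and $Y_\theta$ are $O^*(d^{-3/20})$ on the orthogonal complement of the $w_i$. Tuples with $F_\theta=0$ contribute nothing to the list. Together with Lemma 6.1, this shows that the list consists of vectors

$$\hat v_i=B_1v_i+O^*(d^{-3/20}),$$

where each $v_i$ is local and has norm $\lesssim1$, each block contains $\lesssim1$ of them, and

$$\sum_iv_iv_i^\top\succeq\Lambda^{-O(1)}I.\tag{6.3}$$

The discarded vectors change this sum by only $O^*(d^{-1/4})$.

### 6.3 From a spanning list to a basis

Join $i$ and $j$ if $|\langle\hat v_i,\hat v_j\rangle|\ge d^{-1/8}$. By Lemma 2.3(1), vectors from different blocks are never joined. For each connected component, let $\hat V$ be the matrix of its vectors. For each eigenvalue $\lambda\ge d^{-1/16}$ of $\hat V^\top\hat V$, with unit eigenvector $y$ from an orthonormal eigenbasis, make $\hat Vy/\sqrt\lambda$ a column of $Q_1$.

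Fix a block $s$. By (6.3), the Gram matrix of its list vectors has $r_{1,s}$ eigenvalues $\gtrsim1$, and the others are $O^*(d^{-3/20})$. Deleting the entries between different components changes this matrix by $O^*(d^{-1/8})$. So the block contributes exactly $r_{1,s}$ columns, all with $\lambda\gtrsim1$.

These columns have Gram matrix $I+O^*(d^{-1/8})$. Each is $B_1x+O^*(d^{-3/20})$ for some $x\in E_{1,s}$. The vectors $x$ are therefore within $O^*(d^{-1/8})$ of an orthonormal basis of $E_{1,s}$. This proves Theorem 4.2. ∎

## 7 Full recovery

We prove Theorem 4.3. Let $I_a$ be the batch of the sketch $B_a$ in Theorem 4.2, and let $(x_u),(y_v),(z_w)$ be the three local bases. Put $\xi=d^{-1/9}$.

### 7.1 A first estimate of the core and the factors

Compute the numbers

$$m^{-3/2}\,T[I_1,I_2,I_3](Q_1e_u,Q_2e_v,Q_3e_w)=\big\langle Q_3e_w,\;B_3U^\top(Q_1e_u\otimes Q_2e_v)\big\rangle,\tag{7.1}$$

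where $U=(B_1\otimes B_2)S_{(3)}$. Lemma 2.3(2) gives $U^\top U=G_3+O^*(\delta)$. It also gives $U^\top(B_1x\otimes B_2y)=S(x,y,\cdot)+O^*(\delta)$ for all coordinate vectors $x,y$, and hence for all local unit vectors. Thus

$$U^\top(Q_1e_u\otimes Q_2e_v)=S(x_u,y_v,\cdot)+O^*(d^{-1/8}).$$

The main term is local, and the error is independent of $B_3$. Both parts are covered by Lemma 2.3(1), so (7.1) equals $S(x_u,y_v,z_w)+O^*(d^{-1/8})$.

From now on we use the local bases as coordinates. Conditional on the past, unused batches are still independent and standard Gaussian. Define $\hat S$ from (7.1) by zeroing the entries of absolute value below $\xi$. Then $\hat S$ is block diagonal and $\hat S=S+O^*(\xi)$. We always write $\hat G_a=\hat S_{(a)}^\top\hat S_{(a)}$.

We give formulas for mode 3; the other modes are treated in the same way. Set

$$\hat A_3=m^{-1}\,T[I_1,I_2,:]_{(3)}^\top\,(Q_1\otimes Q_2)\hat S_{(3)}\hat G_3^{-1}.$$

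This equals $A_3\alpha_3$ with $\alpha_3=U^\top(Q_1\otimes Q_2)\hat S_{(3)}\hat G_3^{-1}$. Each column of $(Q_1\otimes Q_2)\hat S_{(3)}$ is within $O^*(\xi)$ of the corresponding column of $U$. Also, $\hat G_3^{-1}=G_3^{-1}+O^*(\xi)$ is block diagonal. So every column of $\alpha_3-I$ is $O^*(\xi)$.

The estimates will keep the form $\hat A_a=A_a\alpha_a$, with $\alpha_a$ independent of the unused batches. Our basic operation takes a tensor $Z$ and fresh batches $I,J$, and returns

$$\mathcal C_3(Z)=m^{-2}\,Z[I,J,:]_{(3)}^\top\,(\hat A_1[I]\otimes\hat A_2[J])\,\hat S_{(3)}\hat G_3^{-1}.$$

If $Z=(A_1\otimes A_2\otimes A_3)X$, then

$$\mathcal C_3(Z)=A_3\,X_{(3)}^\top(P_1\alpha_1\otimes P_2\alpha_2)\hat S_{(3)}\hat G_3^{-1}.\tag{7.2}$$

### 7.2 From column error to spectral error

**Lemma 7.1.** *After seven rounds of the simultaneous update $\hat A_a\leftarrow\mathcal C_a(T)$, w.ov.p. $\alpha_a=I+O^*(\xi)$ for all $a$.*

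*Proof.* We first make an observation. If the columns of a matrix $H$ have norm at most $\tau$, then the mode-2 and mode-3 flattenings of $(H\otimes I\otimes I)\hat S$ are $O^*(\tau)$. Indeed, $\hat S_{(3)}^\top(H^\top H\otimes I)\hat S_{(3)}$ involves only the diagonal blocks of $H^\top H$, which have norm at most $r\tau^2$. Mode 2 is the same.

Suppose that every $\alpha_a-I$ has columns $O^*(\xi)$ and spectral norm at most $\omega$. Let $S'=(\alpha_1\otimes\alpha_2\otimes I)\hat S$. Using the observation for one factor and the spectral bound for the other, we get

$$\|S'\|_\flat\lesssim1+\omega,\qquad\|(S'-\hat S)_{(3)}\|\lesssim\xi(1+\omega).$$

By (7.2) and Lemma 2.3(2), the new matrix is

$$\alpha_3'=S_{(3)}^\top S'_{(3)}\hat G_3^{-1}+O^*(\delta(1+\omega))=I+O^*(\xi(1+\omega)).$$

Each column of $(S'-\hat S)_{(3)}$ is $O^*(\xi)$, because it involves at most $r$ columns of each $\alpha_a$. Applying Lemma 2.3(2) to the columns of $S'_{(3)}$ separately shows that $\alpha_3'-I$ again has columns $O^*(\xi)$.

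Initially $\omega\lesssim\sqrt n\,\xi$. After seven rounds, $\omega\lesssim\xi+d^{3/4}\xi^8\lesssim\xi$. ∎

### 7.3 Boosting the accuracy

Write $\alpha_a=g_a+\Delta_a$, where $g_a$ consists of the diagonal blocks of $\alpha_a$. Taking diagonal blocks does not increase the spectral norm. Put $\zeta=d^{-1/20}$. We say that the estimates have *error $\eta$* if $\hat S$ is block diagonal and

$$\|g_a-I\|\le\zeta,\qquad\|\Delta_a\|\le\eta,\qquad\|D\|_\flat\le\eta,\quad\text{where }D=S-(g_1\otimes g_2\otimes g_3)\hat S.$$

By Lemma 7.1, they start with error $\eta=d^{-1/10}$ and with $g_a=I+O^*(\xi)$. One round at error $\eta$ proceeds as follows.

> (a) Form $Z=T-(\hat A_1\otimes\hat A_2\otimes\hat A_3)\hat S$. Simultaneously set $\hat A_a\leftarrow\hat A_a+\mathcal C_a(Z)$.
>
> (b) Recompute $Z$. On fresh batches $I,J,H$, compute
> $$Y=m^{-3}(\hat A_1[I]\otimes\hat A_2[J]\otimes\hat A_3[H])^\top Z[I,J,H].$$
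> Zero the entries of $Y$ of absolute value below $d^{-1/30}\eta$, and add the result to $\hat S$.

**Lemma 7.2.** *W.ov.p., each round reduces the error from $\eta$ to $d^{-1/40}\eta$ and moves each $g_a$ by $O^*(\eta)$.*

*Proof.* In step (a), $Z=(A_1\otimes A_2\otimes A_3)X$, where

$$X=D-(\Delta_1\otimes I\otimes I)S-(I\otimes\Delta_2\otimes I)S-(I\otimes I\otimes\Delta_3)S+O^*(\zeta\eta).$$

In particular $X=O^*(\eta)$. Since $\hat S=S+O^*(\zeta)$, (7.2) and Lemma 2.3(2) give

$$\alpha_3'=\alpha_3+X_{(3)}^\top S_{(3)}G_3^{-1}+O^*(\zeta\eta).$$

We have $S_{(3)}^\top(\Delta_1^\top\otimes I)S_{(3)}=0$. The shared mode-2 index puts both copies of $S$ in the same block, and $\Delta_1$ vanishes on the diagonal blocks. The $\Delta_2$ term vanishes for the same reason. The $\Delta_3$ term contributes exactly $-\Delta_3$. Hence

$$\alpha_3'=g_3+D_{(3)}^\top S_{(3)}G_3^{-1}+O^*(\zeta\eta).$$

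The first two terms are block diagonal. So $\Delta_a'=O^*(\zeta\eta)$ and $g_a'=g_a+O^*(\eta)$ in every mode. Over all rounds these movements sum to $O^*(d^{-1/10})$, so the bound $\|g_a-I\|\le\zeta$ persists.

For step (b), let $D'=S-(g_1'\otimes g_2'\otimes g_3')\hat S$. This tensor is block diagonal and $O^*(\eta)$. The new residual is $(A_1\otimes A_2\otimes A_3)X'$ with $X'=D'+O^*(\zeta\eta)$. Applying Lemma 2.3(2) in the first two modes and Lemma 2.3(1) in the third gives

$$Y_{uvw}=X'(P_1\alpha_1'e_u,P_2\alpha_2'e_v,P_3\alpha_3'e_w)=D'_{uvw}+O^*(\zeta\eta).$$

Thresholding therefore removes all entries outside the blocks and leaves $D'+O^*(d^{-1/30}\eta)$. After we add this to $\hat S$, the new $D$ is $O^*(d^{-1/30}\eta)$. The hidden factors are the same in every round, so the new error is at most $d^{-1/40}\eta$. ∎

After $O(\log(d/\varepsilon))$ rounds the error is at most $\varepsilon d^{-4}$. This proves Theorem 4.3. ∎

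## 8 Implementation and running time

As in [DdL+22], we do not track bit complexity. We allow real arithmetic, Gaussian sampling, and singular value decompositions at polynomial cost.

The algorithm uses $O(t+\log(d/\varepsilon))\le\lfloor b^2\rfloor$ batches. Contracting the network rung by rung keeps $O(1)$ indices open, so Step 1 takes time $d^{O(1)}$. Step 2 handles $O(d^5)$ tuples, each by linear algebra on matrices with $m^4$ entries. Step 3 has $O(\log(d/\varepsilon))=O(\Lambda)$ rounds on tensors with $O(d^{9/2})$ entries. No exponent depends on $K$, $\varepsilon$ or the cores.

## 9 A low-degree lower bound for all cores

We prove Theorem 1.3. Following the approach of [Wei23], we solve a triangular system to construct a random variable $u$ with $\mathbb E[uf(T)]=\mathbb E[xf(T)]$ whenever $\deg f\le D$. Normalize $\mathbb Ex^2=1$. By Cauchy–Schwarz, it suffices to show $\mathbb Eu^2\le d^{-1/2}$.

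Put $N_s=\|S_s\|_F^2\in[r_s/K,r_s]$ and $N=\sum_sN_s\ge n/K$.

**Expanding monomials.** For a list $\alpha=(e_1,\dots,e_p)$ of positions in $[d]^3$, let $Y^\alpha=N^{-p/2}\prod_iT[e_i]$. View each factor as a vertex carrying $S$, with three half-edges labeled by the rows of $A_1,A_2,A_3$ that it uses.

Wick's expansion [Jan97, Chapter 3] gives $Y^\alpha=\sum_MY^\alpha_M$, where $M$ ranges over partial matchings of equally labeled half-edges. In $Y_M^\alpha$, matched half-edges are contracted, and the remaining Gaussian variables form a Wick (Hermite) product.

Let $W^\alpha$ be the sum over those $M$ in which every component has a leg. Separating the components without legs gives

$$Y^\alpha=\sum_{\alpha_0\subseteq\alpha}\mathbb E[Y^{\alpha_0}]\,W^{\alpha\setminus\alpha_0}.$$

So we only need $\mathbb E[uW^\alpha]=\mathbb E[xW^\alpha]$ for $p\le D$. We now consider only matchings that occur in $W^\alpha$.

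For any set of vertices and any mode, the number of edges and legs of that mode leaving the set has the parity of the set's size. Hence exactly one edge or leg can never leave a set, and these networks are admissible. By Lemma 2.1, each component restricted to block $s$ has Frobenius norm at most $\sqrt{r_s}$.

**Test functions.** For a multiset $\beta=\{e_1,\dots,e_q\}$ with $1\le q\le D$, let $\beta!$ be the product of the factorials of its multiplicities. Define

$$h_\beta=\frac{N^{-q/2}}{\beta!\,Z_q}\sum_{s_1,\dots,s_q\text{ distinct}}\ \prod_iT_{s_i}[e_i],\qquad Z_q=N^{-q}\sum_{s_1,\dots,s_q\text{ distinct}}\ \prod_iN_{s_i}.$$

Since $N\ge2Dr$, we have $Z_q\ge2^{-q}$. Different terms are independent, and the entries of one term are centered and uncorrelated. So the $h_\beta$ are centered and orthogonal, and $\mathbb Eh_\beta^2=1/(\beta!Z_q)\le2^q$.

A monomial of $h_\beta$ has at most one variable of each mode in each block. Thus $\mathbb E[h_\beta Y^\alpha_M]=0$ unless every component of $M$ has exactly one leg of each mode, and their labels form $\beta$. In that case write $\beta=\beta(M)$, and let $R_{i,s}$ be the value of component $i$ on block $s$. Then

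$$\mathbb E[h_\beta Y^\alpha_M]=\frac{N^{-(p+q)/2}}{Z_q}\sum_{s_1,\dots,s_q\text{ distinct}}\ \prod_i\langle R_{i,s_i},S_{s_i}\rangle.$$

This equals one for the empty matching. A single-vertex component has inner product $N_s$. There are at most $(p-q)/2$ other components, and each has $|\langle R_{i,s},S_s\rangle|\le\sqrt{r_sN_s}\le\sqrt K N_s$. Hence

$$|\mathbb E[h_\beta Y^\alpha_M]|\le(K/\sqrt n)^{p-q}.\tag{9.1}$$

**Solving the system.** The required identities hold for $u=\sum_\beta u_\beta h_\beta$ with

$$u_\alpha=\mathbb E[xW^\alpha]-\sum_{M\ne\emptyset}u_{\beta(M)}\,\mathbb E[h_{\beta(M)}Y^\alpha_M],$$

where the sum is over matchings for which $\beta(M)$ is defined. Set $z=(2D)^3K/\sqrt n$. There are at most $(2D)^{2j}$ matchings with $j$ pairs.

A matching contributes to $\mathbb E[xW^\alpha]$ only if its legs carry exactly the six rows defining $x$. It then has at most three components. By Cauchy–Schwarz, its contribution is at most $N^{-p/2}(\sum_sr_s^3)^{1/2}$ in absolute value. So $|\mathbb E[xW^\alpha]|\le r\sqrt n\,z^p$.

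A matching with $|\beta(M)|=q$ has $3(p-q)/2$ pairs. By (9.1), the absolute coefficients of these matchings sum to at most $z^{p-q}$. Induction on $p$ now gives

$$|u_\alpha|\le r\sqrt n\,(2z)^p.$$

The same induction shows that $u_\alpha=0$ unless the six special rows occur an odd number of times in $\alpha$ and all other rows an even number of times. This forces $p\ge2$. To count such lists, choose six half-edges for the special rows, pair the others, and give each pair an index. There are at most $(3D)^{3p}d^{(3p-6)/2}$ choices. With $y=2^{14}D^9K^2d^{3/2}/n\le1/2$, we conclude that

$$\mathbb Eu^2\le\frac{r^2n}{d^3}\sum_{p\ge2}y^p\le\frac{2^{29}D^{18}K^4r^2}{n}\le d^{-1/2}.\qquad∎$$

## A Concentration bounds

The first proof adapts an argument of Mingo and Speicher [MS12]. The second iterates the noncommutative Khintchine inequality, as in [BLNH25]. We include it because we need the dependence on the size of the network.

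*Proof of Lemma 2.1.* Attach the row legs to a new vertex $v_0$ and the column legs to a new vertex $v_1$, and join $v_0$ to $v_1$.

This graph is 2-connected. Deleting $v_0$ or $v_1$ leaves it connected. Suppose that deleting another vertex $v$ separates a set $Z$ from $v_0,v_1$. At least two edges join $Z$ to $v$. Then at most one edge or leg leaves $Z\cup\{v\}$, contradicting admissibility.

Every 2-connected graph with an edge $v_0v_1$ has a vertex ordering from $v_0$ to $v_1$ in which each other vertex has an earlier and a later neighbor [LEC67]. Contracting in this order writes the flattening as a product of matrices. Up to permutations, each is a flattening of a vertex tensor, tensored with an identity. Each has norm at most one.

For the Frobenius bound, take a single leg as the row. That flattening has rank at most $\nu$. ∎

For matrices $M_i$ of size $d_1\times d_2$, independent standard Gaussians $\gamma_i$, and $p\ge1$, integrating the tail bound in [Tro15, Theorem 4.1.1] gives

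$$\Big(\mathbb E\Big\|\sum_i\gamma_iM_i\Big\|^p\Big)^{1/p}\le O\big(\sqrt{p+\log(d_1+d_2)}\big)\max\big\{\|[M_1\,M_2\cdots]\|,\ \|[M_1^\top\,M_2^\top\cdots]\|\big\}.\tag{A.1}$$

*Proof of Lemma 2.2.* We first decouple. Let $B'$ be an independent copy of a sketch $B$, and set $H_\pm=(B\pm B')/\sqrt2$. Then $H_+,H_-$ are independent sketches, and

$$B^\top B-B'^\top B'=H_+^\top H_-+H_-^\top H_+.$$

By Jensen's inequality and the triangle inequality, we may replace each $P_e-I$ by $H_+^\top H_-$ at the cost of a factor two. Now every half of a cut edge, and every sketched leg, has its own Gaussian matrix. The network is multilinear in these matrices.

Apply (A.1) to each of them in turn. Each application moves both indices of that matrix to the row side or both to the column side, and we bound the maximum by the sum. All dimensions remain $d^{O(\log d)}$, so each of the at most $2|F|+6$ applications costs $O(\log d)$. We end with one deterministic flattening for each labeling.

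That flattening is the tensor product of the pieces, a copy of $I_m/m$ for each cut edge, and a copy of $I_m/\sqrt m$ for each sketched leg. The tensor $I_m$ has norm $\sqrt m$ when its indices are on the same side, and norm one otherwise. So each cut edge contributes $m^{-1/2}$, and each conflict contributes a further $m^{-1/2}$. The pieces are admissible. By Lemma 2.1, a mixed piece contributes at most one and a pure piece at most $\sqrt\nu$. ∎

*Proof of Lemma 2.3.* Item 1 for fixed vectors follows from $\chi^2$ concentration and polarization. To cover all local vectors, apply it to all pairs of coordinate vectors and lose a factor $r$.

For item 2, normalize $X$ and $Y$. Apply Lemma 2.2 with $\nu=nr$ to the network in which they are joined by two edges and have unsketched legs on opposite sides. Cutting one edge leaves one mixed piece, giving at most $m^{-1/2}$. Cutting both gives at most $\sqrt\nu/m$, unless both pieces are pure. In that case both edges are conflicts, giving $\nu/m^2$. All three quantities are $\lesssim\delta$, and Markov's inequality gives the bound w.ov.p. The last assertion is the case $Y=x\otimes y\otimes1$. ∎
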